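# How large must an alphabet of movemes be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A motion can be written as a word whose letters are movemes, that is, linear time-invariant systems of order \(n\) with step input, run one after another without resetting the state. We ask how accurately one alphabet of \(K\) letters can reproduce all smooth motions with words of \(N\) letters. There is no noise, and the switching times and the parameters of the letters are unrestricted. For motions with \(3n+1\) bounded derivatives we find the optimal uniform error up to constant factors. For second order letters, one coordinate and \(K\ge2\), it is
\[
K^{-1}N^{-2}+K^{-1/2}N^{-5/2}+K^{-1/3}N^{-3}+N^{-5}.
\]
Full accuracy then takes about \(N^6\) letters, whereas about \(N\) suffice if the alphabet is fitted to the motion. The smoothness assumption is exact: the law is false for motions with only \(3n\) bounded derivatives.

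**Keywords:** motion primitives, switched systems, segmentation, quantization, approximation

## 1. INTRODUCTION

The term *moveme* for an elementary motion goes back to (Bregler, 1997). In (Del Vecchio et al., 2002, 2003) movemes are modelled by linear systems, in the first paper of second order with step input, and are proposed as an alphabet in which human motion can be written. Those papers study how to read a word, that is, how to segment and classify it. We ask how many letters the alphabet needs, and how its size can be traded against the length of the words. A letter is here a single parameter vector, so the size is the number of systems that a machine must store.

Earlier work treats neighbouring questions. For a given set of modes, (Sager et al., 2012) bound the error of replacing a relaxed trajectory by a switched one linearly in the mesh size, and (Kirches et al., 2020) determine how the rounding error depends on the number of modes. The modes are not designed there. (Cai, 2024) proves that a finite vocabulary of flow maps is universal. (Vatchev, 2011) approximates a function from the kernel of a differential operator adapted to it, with no finite alphabet. (Ferrucci et al., 2026) trade the number of pieces of a path against the degree of its signature, and (Li et al., 2026) measure the effect of the size of a motion library experimentally. We know of no earlier sharp estimate in both the number of linear modes and the number of switches.

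We prove such an estimate for every order \(n\) and any number of coordinates, for motions with \(3n+1\) bounded derivatives (Theorem 17). Its form has a simple explanation. A letter helps to follow a motion within \(\varepsilon\) for a time \(1/N\) only if the \(j\)-th derivative of its equation error is \(O(\varepsilon N^{n+j})\). Each of these conditions defines a slab in parameter space, and more of the slabs become thin as \(\varepsilon\) decreases.

The difficulty is that we assume no excitation condition. A minimum-jerk reach (Flash and Hogan, 1985) starts like \(t^3\), and the second order system that fits \(t^3\) to highest order at time \(t\) has coefficients \(-2/t\) and \(2/t^2\). An alphabet therefore needs letters at many time scales. We show that the fast letters cost only a constant factor exactly when the motions have at least \(3n+1\) bounded derivatives.

## 2. AXIOMATIC PERSPECTIVE ON ALPHABETS

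Fix the order \(n\ge1\) and the number \(d\ge1\) of coordinates, or channels. Let \(D=d/dt\).

**Definition 1.** A *scalar letter* \((L,b)\) is an equation
\[
Lz=b,\qquad L=D^n+\sum_{k<n}a_kD^k,\qquad a_k,b\in\mathbb R .
\]
A *letter* consists of one scalar letter for each channel, and an *alphabet* is a set of letters. A *word of length at most \(N\)* is a \(C^{n-1}\) function whose time interval can be cut into at most \(N\) pieces, on each of which it solves a letter of the alphabet.

The planar model of (Del Vecchio et al., 2002) is the case \(n=d=2\).

**Definition 2.** Let \(\mathcal B_r\) be the set of \(C^r\) motions \(y:[0,1]\to\mathbb R^d\) whose derivatives of orders \(0,\dots,r\) are bounded by 1 in each channel. The errors of *common* and of *individual* alphabets are
\[
E_r(K,N)=\inf_{|\mathcal A|\le K}\ \sup_{y\in\mathcal B_r}\ \inf_z\|y-z\|_\infty ,\qquad
E^*_r(K,N)=\sup_{y\in\mathcal B_r}\ \inf_{|\mathcal A|\le K}\ \inf_z\|y-z\|_\infty ,
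\]
where \(z\) ranges over the words of length at most \(N\) in \(\mathcal A\).

The constants \(c,C>0\), and those implicit in \(O\) and \(\asymp\), depend only on \(n,d\) unless stated otherwise. Singular values are written \(\sigma_1\ge\sigma_2\ge\cdots\). The number \(\|\wedge^mX\|=\sigma_1\cdots\sigma_m\) bounds every \(m\times m\) minor of \(X\) and is at most \(C\) times the largest one.

Let \(P\) be a polynomial of degree at most \(k\), let \(0<\vartheta\le1\), and let \(u\in[0,1]\) be at distance at least \(\vartheta\) from all complex roots of \(P\). Comparing linear factors gives
\[
|P(u)|\ge(\vartheta/2)^k\max_{[0,1]}|P| .\tag{1}
\]

We need three further tools, all classical in substance. The first is the bang-bang principle of the Markov moment problem (Krein and Nudelman, 1977).

**Lemma 3.** Let \(I\) be an interval of length \(h\) with \(\sum_{k<n}|a_k|h^{n-k}\le1/2\), and let \(y\in C^n(I)\) satisfy \(b_-\le Ly\le b_+\). Then some word \(z\) of length at most \(n+1\) in the letters \((L,b_\pm)\) has the same state \((z,\dots,z^{(n-1)})\) as \(y\) at both ends of \(I\), and
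\[
\|z-y\|_\infty\le2h^n(b_+-b_-).
\]

*Proof.* For measurable \(u:I\to[b_-,b_+]\), solve \(Lz=u\) from the initial state of \(y\). The final state is determined by the integrals of \(u\) against the kernel of the adjoint \(L^*\). Extend a basis of this kernel by a function \(\psi_0\) to a basis of \(\ker DL^*\). The vectors of integrals against the extended basis form a compact convex subset of \(\mathbb R^{n+1}\).

Among the \(u\) with the same integrals against \(\ker L^*\) as \(Ly\), take one that maximizes \(\int u\psi_0\). Its vector is a boundary point. A supporting hyperplane gives a nonzero \(\psi\in\ker DL^*\) such that \(u=b_\pm\) almost everywhere on \(\{\pm\psi>0\}\).

If \(\psi\) had \(n+1\) zeros, Rolle's theorem would give \(\|\psi^{(k)}\|\le h^{n+1-k}\|\psi^{(n+1)}\|\) for \(k\le n\). The equation would then give \(\|\psi^{(n+1)}\|\le\frac12\|\psi^{(n+1)}\|\), so \(\psi=0\). Hence \(u\) switches at most \(n\) times.

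Finally \(f=z-y\) has zero initial state, so \(\|f^{(k)}\|\le h^{n-k}\|f^{(n)}\|\) and \(\|f^{(n)}\|\le b_+-b_-+\frac12\|f^{(n)}\|\). □

For \(p\le n\) and \(q_1,\dots,q_p>0\), let \(G(q_1,\dots,q_p)\) be the union of the lattices obtained from \(q_1^{-1}\mathbb Z\times\dots\times q_p^{-1}\mathbb Z\) by permuting coordinates. This one set serves for slabs of all orientations. The proof combines column pivoting (Businger and Golub, 1965) with nearest-plane rounding (Babai, 1986).

**Lemma 4.** Let \(M\) be an invertible \(p\times p\) matrix with \(\sigma_j(M)\le q_j\) for all \(j\). For every \(\xi^*\in\mathbb R^p\) there is \(\xi\in G(q_1,\dots,q_p)\) with \(|M(\xi-\xi^*)|\le C\).

*Proof.* After a permutation of columns, pivoted Gram–Schmidt gives \(M=\Omega\Delta U\). Here \(\Omega\) is orthogonal, \(\Delta\) is diagonal with nonincreasing positive entries \(\Delta_j\), and \(U\) is unit upper triangular with entries bounded by 1. Thus \(\Delta_j\le\sigma_j(M)\|U^{-1}\|\le Cq_j\). Choose \(\xi_j\in q_j^{-1}\mathbb Z\) for \(j=p,\dots,1\) in turn, so that \(|(U(\xi-\xi^*))_j|\le1/q_j\). □

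The third tool is a form of the finiteness of the Wronski map (Eisenbud and Harris, 1983).

**Lemma 5.** Let \(P\) be a polynomial of degree at most \(3n\), and let \(m\le n\). Every \(m\times m\) minor of \((P^{(j+k)}(0))_{j,k\ge0}\) is bounded by
\[
C\max_{[0,1]}\big|\det(P^{(j+k)})_{0\le j,k<m}\big| .
\]

*Proof.* For polynomials \(f_1,\dots,f_m\) of degree at most \(3n\) and any orders \(k_1,\dots,k_m\),
\[
\max_{[0,1]}|\det(f_i^{(k_j)})|\le C\max_{[0,1]}|\det(f_i^{(j-1)})| .
\]
Indeed, both sides vanish if the \(f_i\) are dependent. Otherwise a change of basis multiplies both sides by the same factor, so we may take the \(f_i\) orthonormal. The Wronskian of independent polynomials is not identically zero, and compactness gives \(C\). Apply this inequality once to the columns and once to the rows. □

## 3. ALPHABET SIZE PROBLEM

This section proves the lower bounds. Throughout the paper,
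\[
\tau_j=\varepsilon N^{n+j}.
\]
Normalize a scalar letter to \(\alpha(D)z=\beta\), where the coefficient vector \((\alpha_0,\dots,\alpha_n)\) of the polynomial \(\alpha\) has length 1. Its *residual* on a scalar motion \(y\) is \(R=\alpha(D)y-\beta\).

**Lemma 6.** Let \(y\) be a polynomial of degree at most \(2n\). Suppose that \(\alpha(D)z=\beta\) and \(|y-z|\le\varepsilon\) on an interval \([t_1,t_2]\) of length \(h\le1\). Then, on this interval,
\[
|R^{(j)}|\le C\varepsilon h^{-n-j}(|\alpha_n|+h)\qquad(j\ge0).
\]

*Proof.* Let \(\chi=h^{-2n}(t-t_1)^n(t_2-t)^n\). Integration by parts gives \(\int R^2\chi=\int(y-z)\,\alpha(-D)(R\chi)\). By scaling and equivalence of norms on polynomials of bounded degree, \(\|R\|\le C\varepsilon\sum_k|\alpha_k|h^{-k}\) and \(\|R^{(j)}\|\le Ch^{-j}\|R\|\). □

In a word of length at most \(N\) on \([0,1]\), the pieces of length at least \(1/(4N)\) have total length at least \(3/4\). We call them *long*. If the word is within \(\varepsilon\) of a polynomial of degree at most \(2n\), then on each long piece the letter in use satisfies
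\[
|R^{(j)}(t)|\le C\tau_j(|\alpha_n|+1/N),\qquad0\le j\le n.\tag{2}
\]

### 3.1 Nominal case

Polynomial motions already give the full lower bound. Put
\[
\Phi(K,N)=N^{-2n-1}+\sum_{m=1}^{n+1}K^{-1/(md)}N^{-n-(m-1)/2}.
\]

**Lemma 7.** For all \(r\ge0\) and \(K,N\ge1\),
\[
E_r^*(K,N)\ge c\min(K,N)^{-n-1}N^{-n},\qquad E_r(K,N)\ge c\,\Phi(K,N).
\]

*Proof.* Take \(y=t^{n+1}/(n+1)!\) in each channel. Every residual has degree at most \(n+1\) and maximum modulus at least \(c\) on \([0,1]\). By (1), the set where \(|R|\le C\tau_0\) has measure \(O(\tau_0^{1/(n+1)})\). A word uses at most \(\min(K,N)\) different letters. If it is within \(\varepsilon\) of \(y\), then (2) gives \(3/4\le C\min(K,N)\tau_0^{1/(n+1)}\). This is the first bound. It also gives \(E_r\ge E_r^*\ge cN^{-2n-1}\).

Now let an alphabet of \(K\) letters achieve error \(\varepsilon\) on \(\mathcal B_r\). In each channel take a polynomial of degree at most \(2n\), with all the values \(y^{(k)}(0)\), \(k\le 2n\), independent and uniform on \([-1/3,1/3]\). This motion is in \(\mathcal B_r\). At each time \(t\), the jet \((y(t),\dots,y^{(2n)}(t))\) has bounded support and bounded density.

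For \(1\le m\le n+1\), the vector \((R^{(j)}(t))_{j<m}\) is an affine function of the jet. The rows of its matrix are \(m\) shifts of \((\alpha_0,\dots,\alpha_n)\). They are independent, so by compactness of the unit sphere the \(m\)-th singular value is at least \(c\). A given scalar letter therefore satisfies (2) with probability at most \(C\tau_0\cdots\tau_{m-1}\). Averaging over \(t\) and summing over the letters gives
\[
3/4\le CK(\tau_0\cdots\tau_{m-1})^d,
\]
that is, \(\varepsilon\ge cK^{-1/(md)}N^{-n-(m-1)/2}\). □

### 3.2 Perturbed case

Next we add a small fast tremor to a motion of order \(n-1\). Each frequency scale of the tremor calls for letters of its own. Put \(Q=(n+1)(n+2)/2\).

**Lemma 8.** Let \(2n+1\le r\le3n\) and \(A\ge1\). If \(E_r(K,N)<AN^{-2n-1}\) and \(N\) is large, then
\[
K\ge\begin{cases}cN^{dQ}\log N,&r=3n,\\ cN^{dQ+d(3n-r)/(r-2n)},&r<3n.\end{cases}
\]
Here the constants may also depend on \(A\).

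*Proof.* Put \(\omega=r-2n\) and \(\varepsilon=N^{-2n-1}\), so that \(\tau_j=N^{j-n-1}\). Let \(\delta>0\) be a small constant, fixed at the end, and take \((\delta N)^{-1/\omega}\le\ell\le\delta\). Then \(1/N\le\delta\ell^\omega\le\ell\). Independently in each channel let
\[
y=x+\sum_{i=1}^{n-1}\exp(\kappa_it)+f,\qquad f=\ell^r\big(u_1\cos(t/\ell)+u_2\sin(t/\ell)\big),
\]
with \(x\in[0,1]\), \(\kappa_i\in[2i,2i+1]\) and \((u_1,u_2)\) in the unit disc, independent and uniform. A fixed multiple of \(y\) is in \(\mathcal B_r\). After multiplying all inputs \(b\) by a constant, the alphabet therefore reproduces \(y\) within \(C\varepsilon\).

On an interval of length \(1/(4N)\) containing \(t\), the Taylor polynomial of degree \(2n\) at \(t\) is within \(C\varepsilon\) of \(y\). So (2) still holds on the long pieces.

Write \(f^{(2n)}(t)=\ell^\omega v_1\) and \(f^{(2n-1)}(t)=\ell^{\omega+1}v_2\). For fixed \(t\), the pair \((v_1,v_2)\) is uniform in the disc. Say that a scalar letter *fits* if (2) holds and \(|v_1|,|v_2|\ge c_0\). Take \(t\) uniform on \([0,1]\) and \(c_0\) small. Then with probability at least \(1/2\) some letter fits in all channels.

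*A fitting letter has \(|\alpha_n|\asymp\ell\).* The operator \(D\prod_i(D-\kappa_i)\) removes from \(R\) everything except \(\alpha(D)f\). Apply it, use (2), and divide by \(\ell^\omega\). This gives
\[
|\alpha_nv_1+\ell\alpha_{n-1}v_2|\le C\delta(|\alpha_n|+\ell).\tag{3}
\]
For small \(\delta\), it follows that \(\alpha_n=O(\ell)\).

For \(1\le j\le n-1\), (2) gives \(\sum_i\kappa_i^j\alpha(\kappa_i)\exp(\kappa_it)=O(\ell)\). Inverting the Vandermonde matrix gives \(\alpha(\kappa_i)=O(\ell)\). Hence, coefficientwise,
\[
\alpha(\xi)=\alpha_{n-1}\prod_{i=1}^{n-1}(\xi-\kappa_i)+O(\ell).\tag{4}
\]
So \(|\alpha_{n-1}|\), \(|\alpha_0|\) and all \(|\alpha'(\kappa_i)|\) are at least \(c\). Now (3) also gives \(|\alpha_n|\ge c\ell\).

*A given letter rarely fits.* Fix a scalar letter, \(t\) and \(v_1\), and suppose that the letter fits for some parameters with \(\kappa=\kappa^0\). By (4), every \(\kappa\) for which it fits lies in a cube of side \(C\ell\) about \(\kappa^0\). Put \(v=\ell^{\omega+1}v_2\). For \(\kappa\) in the cube consider the map
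\[
(x,\kappa,v)\longmapsto(R(t),\dots,R^{(n)}(t)).
\]
Up to \(O(\ell)\), the columns of its Jacobian are the constant vectors
\[
(\alpha_0,0,\dots,0),\qquad \alpha'(\kappa_i^0)\exp(\kappa^0_it)\,\big(1,\kappa_i^0,\dots,(\kappa_i^0)^n\big),\qquad(0,\dots,0,\alpha_{n-1}).
\]
They form a matrix with bounded inverse, so the map is bi-Lipschitz when \(\delta\) is small.

Fitting forces \(|R^{(j)}(t)|\le C\ell\tau_j\) for \(0\le j\le n\). Its probability is therefore at most
\[
C\ell^{-\omega-1}\prod_{j=0}^n(\ell\tau_j)=C\ell^{3n-r}N^{-Q}.
\]
Consequently at least \(c(\ell^{r-3n}N^Q)^d\) letters have \(|\alpha_n|\asymp\ell\) in their first channel.

If \(r<3n\), take the smallest admissible \(\ell\). If \(r=3n\), let \(\ell\) run through a geometric sequence with a large fixed ratio. This gives \(c\log N\) disjoint sets of letters. □

## 4. THE SEGMENTATION ALGORITHM

In Sections 4 and 5 we take \(d=1\), \(r=3n+1\) and \(y\in\mathcal B_r\). We fix real numbers \(N\ge1\) and \(\varepsilon\ge N^{-2n-1}\). The algorithm is an adaptive subdivision in the tradition of (Birman and Solomyak, 1967), guided by the singular values of Hankel matrices of derivatives.

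### 4.1 Regular cells

For \(0\le p\le n\) we always write \(e=n-p\). For \(0<\ell\le1\), let \(H^p(\ell,t)\) be the matrix with entries
\[
\ell^{e+j+k}\,y^{(e+j+k)}(t),\qquad j\ge1,\ k\ge0,
\]
where entries with \(e+j+k\ge r\) are replaced by 0. Put
\[
s^p_i(\ell,t)=\max\{\sigma_i(H^p(\ell,t)),\ \ell^r\},\qquad V^p_m=s^p_1\cdots s^p_m .
\]
For an interval \(J\), put \(s_i^p(J)=\max_{t\in J}s^p_i(|J|,t)\). For \(m\le p\), the leading \(m\times m\) minor of \(H^p\) is \(\ell^{m(e+m)}W^p_m(t)\), where
\[
W_m^p=\det(y^{(e+j+k)})_{1\le j\le m,\ 0\le k<m}.
\]
We omit the superscript when \(p\) is fixed.

**Lemma 9.**

(i) \(s^p_i\le C\ell\), and \(s^p_{i+1}\le s^{p-1}_i\le s^p_i\) for \(p\ge1\).

(ii) If \(0<\lambda\le1\), then \(s_i(\lambda\ell,t)\le\lambda s_i(\ell,t)\), and \(V_m(\lambda\ell,t)\le\lambda^{m(e+m)}V_m(\ell,t)\) for \(m\le p\).

(iii) If \(|t-t'|\le\ell\), then \(s_i(\ell,t')\asymp s_i(\ell,t)\).

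*Proof.* The entries are \(O(\ell)\), and \(H^{p-1}\) is \(H^p\) without its first column. Interlacing gives (i).

Replacing \(\ell\) by \(\lambda\ell\) multiplies row \(j\) by \(\lambda^{e+j}\) and column \(k\) by \(\lambda^k\). This gives (ii), because \(V_m=\max_{0\le k\le m}\ell^{r(m-k)}\|\wedge^kH\|\) and \(r(m-k)+k(e+k)\ge m(e+m)\).

Let \(S\) shift the rows up by one. Taylor's formula gives
\[
H(\ell,t+u\ell)=\exp(uS)H(\ell,t)+O(\ell^r),\qquad|u|\le1,\tag{5}
\]
which implies (iii). □

Let \(\vartheta\) be the reciprocal of an integer, and let \(c_*>0\). Both are fixed in Lemma 11. *Cells* are the intervals obtained from the root \([0,1]\) by repeated division into \(1/\vartheta\) equal children.

**Definition 10.** For \(1\le m\le p\), a cell \(J\) is *\((p,m)\)-regular* if
\[
|J|^{m(e+m)}|W^p_m(t)|\ge c_*V^p_m(|J|,t)\qquad\text{for all }t\in J.
\]
Otherwise it is *\((p,m)\)-singular*.

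By Lemma 9(ii), subcells of a regular cell are regular. We count singular cells by comparison with Taylor polynomials, an idea familiar from (Yomdin, 1983).

**Lemma 11.** There are \(\vartheta,c_*,\eta>0\), depending only on \(n\), with the following property. For \(1\le m\le p\le n\), \(m\le i\le n+1\) and every cell \(I\),
\[
\sum_J(|I|/|J|)^\eta\, s_i^p(J)^{1/(3n)}\le C\,s_i^p(I)^{1/(3n)},
\]
where \(J\) runs over the children of the \((p,m)\)-singular cells contained in \(I\).

*Proof.* Put \(k_0=nr\), and fix \(\vartheta\) with \(4k_0\vartheta^{1/(3n)}\le1/2\). Consider a cell \(J=[t,t+\ell]\) with
\[
s_m(J)\ge\Lambda\ell^r,\tag{6}
\]
where \(\Lambda\) is large. By Lemma 9(iii), \(\sigma_m(H(\ell,t))\ge c\Lambda\ell^r\). Hence \(V=V_m(\ell,t)\) equals \(\|\wedge^mH(\ell,t)\|\).

The leading \(m\times m\) minor \(\Delta(u)\) of \(\exp(uS)H(\ell,t)\) is a polynomial of degree at most \(k_0\). Lemma 5 gives \(\max_{[0,1]}|\Delta|\ge cV\). By (5), the leading minor of \(H(\ell,t+u\ell)\) differs from \(\Delta(u)\) by at most
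\[
C\sum_{k<m}\ell^{r(m-k)}\|\wedge^kH(\ell,t)\|\le CV/\Lambda .
\]
On all but at most \(4k_0\) children of \(J\), the variable \(u\) stays at distance at least \(\vartheta\) from the roots of \(\Delta\). There \(|\Delta|\ge c(\vartheta/2)^{k_0}V\) by (1). Fix \(\Lambda\) large and then \(c_*\) small. By Lemma 9(ii) and (iii), these children are regular.

Let \(\Sigma_k\) be the sum of \(s_i(J)^{1/(3n)}\) over the singular cells \(J\subset I\) of length \(\vartheta^k|I|\). Every cell counted in \(\Sigma_{k+1}\) has a singular parent. Those whose parent satisfies (6) contribute at most \(4k_0\vartheta^{1/(3n)}\Sigma_k\le\Sigma_k/2\). Since \(s_i\le s_m\), the others contribute at most
\[
\vartheta^{-k-1}\big(\Lambda\vartheta^{kr}|I|^r\big)^{1/(3n)}\le C2^{-k}s_i(I)^{1/(3n)} .
\]
Here we used \(r=3n+1\). By induction, \(\Sigma_k\le C(k+1)2^{-k}s_i(I)^{1/(3n)}\). Each cell has \(1/\vartheta\) children, on which \(s_i\) is no larger. The lemma follows with \(\vartheta^{-\eta}=3/2\). □

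Define the weight of a cell by
\[
w(J)=|J|^{-\eta}\sum s^p_m(J)^{1/(3n)} .
\]
The sum is over the pairs \(1\le m\le p\le n\) for which the parent of \(J\) is \((p,m)\)-singular, and over all pairs if \(J\) is the root. Lemma 11 gives
\[
\sum_{\text{all cells }J}w(J)\le C.\tag{7}
\]

### 4.2 The subdivision

Each visited cell receives a budget \(\nu(J)\), which measures the number of switches spent on it. It also receives an order \(p(J)\), which is the number of coefficients of \(L\) allowed to be nonzero.

The root inherits \(\nu'=N\) and \(p'=n\). A child of \(I\) inherits \(\nu'=\vartheta\nu(I)\) and \(p'=p(I)\). Starting at the root, process a cell \(J\) as follows.

- Set
\[
\nu(J)=\nu'+Nw(J)+\big(s^{p'}_{p'+1}(J)/\varepsilon\big)^{1/(n+p'+1)},\qquad h(J)=|J|/\nu(J).\tag{8}
\]
- Let \(p=p(J)\) be the least nonnegative integer with
\[
s^p_{p+1}(J)\le\varepsilon\,\nu(J)^{n+p+1}.\tag{9}
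\]
- If \(p=0\) or \(J\) is \((p,p)\)-regular, declare \(J\) a *leaf*. Otherwise process its children.

By (8), \(p'\) satisfies (9). So \(p(J)\) does not increase along a branch. Neither does \(h(J)\), and \(h(J)\le1/N\). Minimality of \(p\) and Lemma 9(i) give
\[
s^p_p(J)>\varepsilon\,\nu(J)^{n+p}\qquad\text{if }p=p(J)\ge1.\tag{10}
\]

**Lemma 12.** The algorithm terminates, every visited cell has \(\nu(J)\ge c\), and the budgets of the leaves add up to at most \(CN\).

*Proof.* Suppose that \(J\) is subdivided, and put \(p=p(J)\), \(s=s^p_p(J)\), \(\nu=\nu(J)\). The cell is \((p,p)\)-singular, and so is its parent if it has one. Hence \(\nu\ge Ns^{1/(3n)}\). Since \(s\le C\) and \(2n+1\le3n\),
\[
\varepsilon\nu^{n+p}<s\le C(\nu/N)^{2n+1}\le C\varepsilon\nu^{2n+1}.
\]
Thus \(\nu\ge c\), and the children have budgets at least \(\vartheta c\). Also \(C|J|\ge s\ge c\varepsilon\), so the algorithm terminates.

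Let \(S_p\) be the sum of the third terms of \(\nu(J)\) in (8) over the visited cells, other than the root, with \(p'=p\). The third term at the root is at most \(CN\). Unroll (8) and use (7). For any family of nonoverlapping visited cells, the total budget is then at most \(CN\) plus the sum of the third terms of these cells and their ancestors, each counted once.

Apply this to the maximal visited cells \(I\) of order \(p\ge1\). Apart from the root, they and their ancestors inherit orders greater than \(p\). Therefore
\[
\sum_I\nu(I)\le CN+\sum_{q>p}S_q .
\]
Every cell counted in \(S_p\) is a child of a \((p,p)\)-singular cell contained in one such \(I\). Use Lemma 11 with \(m=p\) and \(i=p+1\), and raise its inequality to the power \(3n/(n+p+1)\ge1\). Together with (9), this gives
\[
S_p\le C\sum_I\big(s^p_{p+1}(I)/\varepsilon\big)^{1/(n+p+1)}\le C\sum_I\nu(I).
\]
Descending induction gives \(S_p\le CN\) for all \(p\ge1\). Since \(S_0=0\), the bound for the leaves follows. □

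## 5. THE ALPHABET

### 5.1 Size of the parameters

On a regular cell the leading minor is, up to a constant, the largest minor of its size. We use this as in the maximal volume principle of (Goreinov and Tyrtyshnikov, 2001). Let \(I\) be \((p,m)\)-regular, let \(t\in I\), and let \(X\) be the leading \(m\times m\) block of \(H(|I|,t)\). Let \(u\) consist of the first \(m\) entries of any column, and \(v\) of the first \(m\) entries of any row. Cramer's rule gives
\[
\|X^{-1}\|\le C/s_m(|I|,t),\qquad|X^{-1}u|\le C,\qquad|vX^{-1}|\le C.\tag{11}
\]

Fix a leaf \(J\) of order \(p\ge1\) and a time \(t\in J\). For \(1\le i\le p\), let \(J_i\) be the largest cell containing \(J\) that is \((p,m)\)-regular for some \(m\) with \(i\le m\le p\). The lengths \(\ell_i=|J_i|\) satisfy \(\ell_1\ge\dots\ge\ell_p\ge|J|\). They are the time scales of the letters used on \(J\). Put
\[
B_k=\prod_{i=k+1}^p\ell_i^{-1},\qquad h_*=h(J_p),\qquad T_j=\varepsilon h_*^{-n-j},\qquad L_x=\sum_{k=0}^px_kD^{e+k},
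\]
and
\[
M=\big(B_k\,y^{(e+j+k)}(t)/T_j\big)_{1\le j\le p,\ 0\le k<p}.
\]
Lemma 12 gives \(h_*\le C\ell_p\).

**Lemma 13.**

(i) If \(|x_p|\le1\) and \(|(L_xy)^{(j)}(t)|\le T_j\) for \(1\le j\le p\), then \(|x_k|\le CB_k\) for all \(k\). In particular \(\|M^{-1}\|\le C\).

(ii) \(\displaystyle\frac{B_0}{T_0}\,|\det M|\le\frac{C\ell_p^\eta}{\tau_0\cdots\tau_p}\).

*Proof.* We omit the argument \(t\). Put \(\pi_i=s_i(\ell_i)\,\ell_i^{-(e+2i-1)}\). Call \(m\) a *corner* if \(m=p\) or \(\ell_m>\ell_{m+1}\). At a corner, \(J_m\) is \((p,m)\)-regular.

We first show that
\[
\pi_{m+1}\le C\pi_m\ell_m^{-2}\quad(m<p),\qquad|W_p|\le C\pi_1\cdots\pi_p .\tag{12}
\]
If \(m\) is not a corner, the first inequality follows from \(s_{m+1}\le s_m\). At a corner \(m<p\), put \(\lambda=\ell_{m+1}/\ell_m\). Regularity gives
\[
V_m(\ell_{m+1})\ge\ell_{m+1}^{m(e+m)}|W_m|\ge c_*\lambda^{m(e+m)}V_m(\ell_m).
\]
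Divide the bound of Lemma 9(ii) for \(V_{m+1}\) by this one. We get \(s_{m+1}(\ell_{m+1})\le C\lambda^{e+2m+1}s_m(\ell_m)\), which is the first inequality.

For the second, let \(m\) be a corner and let \(m'\) be the preceding corner, or 0 if there is none. Take \(W_0=V_0=1\). Regularity gives \(V_{m'}(\ell_m)\le C\ell_m^{m'(e+m')}|W_{m'}|\), while \(\ell_m^{m(e+m)}|W_m|\le V_m(\ell_m)\). Hence \(|W_m|\le C|W_{m'}|\prod_{m'<i\le m}\pi_i\). Multiplying over the corners proves (12).

Next we show that
\[
T_i\le C\pi_iB_{i-1},\qquad1\le i\le p.\tag{13}
\]
The order of \(J_p\) is at least \(p\). So (10), Lemma 9(i) and Lemma 12 give \(s_p^p(J_p)\ge c\varepsilon\nu(J_p)^{n+p}\). By Lemma 9(iii), this is (13) for \(i=p\). If (13) holds for \(i+1\), then by (12)
\[
T_i=h_*T_{i+1}\le Ch_*\ell_i^{-2}\pi_iB_i\le C\pi_iB_{i-1}.
\]

To prove (i), descend through the corners. Suppose that \(m\) is a corner and that \(|x_k|\le CB_k\) for \(k\ge m\). The entries of the vector \((x_k\ell_m^{-k})_k\) with \(k\ge m\) are then \(O(B_m\ell_m^{-m})\). For \(j\le m\), row \(j\) of \(H(\ell_m)\) applied to this vector gives \(\ell_m^{e+j}(L_xy)^{(j)}=O(\ell_m^{e+m}T_m)\). By (11) and (13), for \(k<m\),
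\[
|x_k|\ell_m^{-k}\le CB_m\ell_m^{-m}+C\ell_m^{e+m}T_m/s_m(\ell_m)\le CB_m\ell_m^{-m}.
\]
For \(m'\le k<m\) this says \(|x_k|\le CB_k\), which completes the induction. Taking \(x_p=0\) gives the bound on \(M^{-1}\).

To prove (ii), put \(\rho=Nh_*\le1\), so that \(T_j=\tau_j\rho^{-n-j}\). Either \(J_i\) is the root or its parent is \((p,i)\)-singular. Since \(e+3i\le3n\) and \(w\le C\),
\[
s_i(\ell_i)\le\big(\ell_i^\eta w(J_i)\big)^{3n}\le C\ell_i^\eta\, w(J_i)^{e+3i}.
\]
Moreover \(w(J_i)\le\nu(J_i)/N\le\ell_i/\rho\), because \(h(J_i)\ge h_*\). Therefore
\[
\pi_i\ell_i^{-i-1}\le C\ell_i^\eta\rho^{-e-3i}.
\]
We have \(B_0\prod_{k<p}B_k=\prod_i\ell_i^{-i-1}\) and \(\sum_{j=0}^p(n+j)-\sum_{i=1}^p(e+3i)=e\). So (12) gives
\[
\tau_0\cdots\tau_p\,\frac{B_0}{T_0}|\det M|\le C\rho^{e}\prod_i\ell_i^\eta\le C\ell_p^\eta .\qquad□
\]

### 5.2 The letters

The following alphabet depends on \(n\), \(N\) and \(\varepsilon\), but not on the motion. Let \(C_1\) be a sufficiently large constant.

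**Definition 14.** A *type* consists of an integer \(1\le p\le n\), powers \(1\ge\ell_1\ge\dots\ge\ell_p\) of \(\vartheta\), and integer powers \(q_0,\dots,q_p\) of 2, such that
\[
1/C_1\le q_j\le C_1\ell_p^{-p}/\tau_j,\qquad\prod_{j=0}^p(q_j\tau_j)\le C_1\ell_p^\eta .\tag{14}
\]
Form \(B_k\) from the \(\ell_i\) as above. The letters of the type are the pairs \((L_x,b)\) with
\[
x_p=1,\quad(x_k/B_k)_{k<p}\in G(q_1,\dots,q_p),\quad b/B_0\in q_0^{-1}\mathbb Z,\quad|x_k|\le C_1B_k,\quad|b|\le C_1B_0 .
\]
The alphabet \(\mathcal A(N,\varepsilon)\) consists of the letters of all types, together with the letters \((D^n,b)\) with \(b\in\tau_0\mathbb Z\) and \(|b|\le1+\tau_0\).

**Lemma 15.** \(\displaystyle|\mathcal A(N,\varepsilon)|\le C\max_{0\le m\le n+1}\prod_{j<m}\tau_j^{-1}\).

*Proof.* The last family has at most \(3+2/\tau_0\) letters. A type has at most \(Cq_0\cdots q_p\) letters. Fix \(p\), the \(\ell_i\), and a small \(\zeta>0\). Summing over the \(q_j\) allowed by (14) gives
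\[
\sum_q\prod_j(q_j\tau_j)\le C\ell_p^{\eta(1-\zeta)}\prod_j\sum_{q_j}(q_j\tau_j)^\zeta\le C\ell_p^{\eta(1-\zeta)-\zeta p(p+1)}\le C\ell_p^{\eta/2}.
\]
If \(\ell_p=\vartheta^k\), there are at most \((k+1)^{p-1}\) choices of the other \(\ell_i\). The sum over \(k\) converges, so the types of order \(p\) have at most \(C/(\tau_0\cdots\tau_p)\) letters in all. □

Cut each leaf \(J\) into \(\lceil C_2\nu(J)\rceil\) equal *blocks*, where \(C_2\) is a large constant. By Lemma 12 there are at most \(CN\) blocks.

**Lemma 16.** For each block of a leaf \(J\), there are letters \((L,b_\pm)\in\mathcal A(N,\varepsilon)\) that satisfy the hypotheses of Lemma 3 on the block, with \(b_+-b_-\le C\varepsilon h(J)^{-n}\).

*Proof.* Let \(t\) be the left end of the block, and write \(\ell,\nu,h,p\) for \(|J|,\nu(J),h(J),p(J)\). Suppose first that \(p\ge1\).

Round \(B_0/T_0\) up to a power \(q_0\) of 2, and each \(\sigma_j(M)\) up to a power \(q_j\) of 2. Deleting the first \(j-1\) rows of \(M\) shows that \(\sigma_j(M)\le CB_0/T_j\). We also have \(T_j\ge\tau_j\) and \(B_0\le\ell_p^{-p}\). Lemma 13(i) gives \(\sigma_j(M)\ge c\), and hence \(B_0/T_0\ge B_0/T_1\ge c\). Together with Lemma 13(ii), these bounds prove (14).

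Since \(M\) is invertible, there is \(x^*\) with \(x_p^*=1\) and \((L_{x^*}y)^{(j)}(t)=0\) for \(1\le j\le p\). Round \((x^*_k/B_k)_{k<p}\) by Lemma 4. This gives \(x\) in the required grid, with \(x_p=1\) and
\[
|(L_xy)^{(j)}(t)|\le CT_j\le C\varepsilon h^{-n-j},\qquad1\le j\le p.\tag{15}
\]
By Lemma 13(i), \(|x_k|\le CB_k\le C\ell^{k-p}\). The block has length at most \(h/C_2\le C\ell/C_2\). So the coefficient condition of Lemma 3 holds for \(L=L_x\) when \(C_2\) is large.

It remains to bound the oscillation of \(Ly\). Put \(F(u)=\ell^n(Ly)(t+\ell u)\) and \(\tilde x_k=x_k\ell^{p-k}=O(1)\). For \(1\le j\le2n\), the number \(F^{(j)}(0)\) is entry \(j\) of \(H(\ell,t)\tilde x\). We claim that
\[
|F^{(j)}(0)|\le C\varepsilon\nu^{n+j},\qquad1\le j\le2n.\tag{16}
\]
For \(j\le p\) this is (15). For \(j>p\), let \(X\) be the leading \(p\times p\) block and let \(v\) consist of the first \(p\) entries of row \(j\). Let \(X_j\) be \(X\) bordered by row \(j\) and column \(p\). The Schur complement formula gives
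\[
F^{(j)}(0)=vX^{-1}\big(F'(0),\dots,F^{(p)}(0)\big)^T+\det X_j/\det X .
\]
The first term is \(O(\varepsilon\nu^{n+p})\) by (11). The second is \(O(s_{p+1}(J))\) by regularity, and hence \(O(\varepsilon\nu^{n+p+1})\) by (9). Since \(\nu\ge c\), (16) follows.

Throughout the block we also have
\[
|F^{(2n+1)}|\le C\ell^{2n+1}\le C(\nu/N)^{2n+1}\le C\varepsilon\nu^{2n+1}.
\]
On the block \(0\le u\le1/\nu\), so Taylor's formula bounds the oscillation of \(F\) by \(C\varepsilon\nu^n\). Thus \(Ly\) oscillates by at most \(C\varepsilon h^{-n}\). Moreover \(|Ly|\le CB_0\), and the available inputs have spacing \(B_0/q_0\le T_0\le\min(\varepsilon h^{-n},CB_0)\). Round the minimum of \(Ly\) down and its maximum up to obtain \(b_\pm\). None of these bounds depends on \(C_1\), so the letters belong to the alphabet when \(C_1\) is large.

If \(p=0\), take \(L=D^n\). Then (16) follows directly from (9). The rest of the argument is the same, with \(|Ly|\le1\) and spacing \(\tau_0\le\varepsilon h^{-n}\). □

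## 6. APPROXIMATION RESULTS

We now combine the lower bounds with the construction.

**Theorem 17.** Let \(n,d\ge1\) and \(r\ge3n+1\). For all \(K\ge2^d\) and \(N\ge1\),
\[
E_r(K,N)\asymp N^{-2n-1}+\sum_{m=1}^{n+1}K^{-1/(md)}N^{-n-(m-1)/2},\tag{17}
\]
\[
E^*_r(K,N)\asymp\min(K,N)^{-n-1}N^{-n},\tag{18}
\]
with constants depending only on \(n\) and \(d\). For every \(r\le3n\), the estimate (17) is false.

*Proof.* The lower bounds are Lemma 7. For the upper bounds it suffices to take \(r=3n+1\).

By Lemma 3 on equal intervals, the \(2^d\) letters with \(z^{(n)}=\pm1\) in each channel achieve error \(CN^{-n}\). (For \(N<d(n+1)\), a single letter already has bounded error.) This proves both upper bounds when \(K\) or \(N\) is bounded, so we may assume that both are large.

For (17), put \(K_0=K^{1/d}/C_3\) and \(N_0=N/C_3\), with \(C_3\) large, and let
\[
\varepsilon=N_0^{-2n-1}+\sum_{m=1}^{n+1}K_0^{-1/m}N_0^{-n-(m-1)/2}\le C\Phi(K,N).
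\]
By Lemma 15, \(\mathcal A(N_0,\varepsilon)\) has at most \(CK_0\le K^{1/d}\) letters. In each channel apply Lemmas 16 and 3 to every block. The states agree with those of \(y\) at the ends of the blocks, so the pieces join into a word. It has length at most \(CN_0\) and error at most \(C\varepsilon\). Taking the product alphabet and merging the switching times of the channels gives (17).

For (18), put \(N_0=\min(K,N)/C_3\) and \(\varepsilon=N_0^{-2n-1}\). The common refinement of the blocks of the \(d\) channels has at most \(CN_0\) intervals. Each needs only \(2^d\) letters, so at most \(K\) letters are needed in all. Cut each interval into \(k\asymp N/N_0\) equal parts, and apply Lemma 3 to each part with the letters of that interval. For a suitable \(k\) the word has length at most \(N\). Its error is at most \(C\varepsilon k^{-n}\le CN_0^{-n-1}N^{-n}\).

Finally, \(\Phi(N^{dQ},N)\le CN^{-2n-1}\). For the \(m\)-th term this amounts to \((n+1-m)(n+2-m)\ge0\). On the other hand, Lemma 8 shows that \(N^{2n+1}E_{3n}(N^{dQ},N)\to\infty\). Since \(E_r\ge E_{3n}\) for \(r\le3n\), (17) fails for all these \(r\). □

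The dominant term of (17) changes when \(K^{1/d}\) passes \(N,N^3,N^6,\dots,N^Q\), so the transitions occur at the triangular numbers. For the planar second order model \(n=d=2\), and motions with seven bounded derivatives, the result is as follows.

| Size of the common alphabet | Order of the optimal error |
|---|---|
| \(4\le K\le N^2\) | \(K^{-1/2}N^{-2}\) |
| \(N^2\le K\le N^6\) | \(K^{-1/4}N^{-5/2}\) |
| \(N^6\le K\le N^{12}\) | \(K^{-1/6}N^{-3}\) |
| \(N^{12}\le K\) | \(N^{-5}\) |

For error \(O(N^{-5})\), a common alphabet thus needs on the order of \(N^{12}\) letters, and individual alphabets on the order of \(N\). By Lemma 8, a common alphabet needs at least \(cN^{12}\log N\) letters if only six derivatives are bounded, and at least \(cN^{14}\) if only five are.

In (Del Vecchio et al., 2002) the parameters lie in two fixed balls. Such a restriction limits the accuracy, however many letters are used.

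**Proposition 18.** Let \(A\ge1\). Every scalar word of length at most \(N\) whose letters have \(|a_k|\le A\) for all \(k\) is at distance at least \(cN^{-n-1}\) from \(t^{n+1}/(n+1)!\) on \([0,1]\). Here \(c\) depends on \(n\) and \(A\).

*Proof.* For this motion, \((Ly)'\ge1-nAt\ge1/2\) on \([0,1/(2nA)]\). Some piece of the word meets this interval in length at least \(1/(2nAN)\). Apply Lemma 6 there with \(j=1\). □

## 7. CONCLUSIONS

For motions with \(3n+1\) bounded derivatives, we have determined up to constants how the size of an alphabet of movemes trades against the length of its words. The law has \(n+2\) regimes and fails with fewer derivatives. To achieve errors of smaller order than \(N^{-n-1}\), the coefficients of the letters must grow without bound.

Our letters need not be stable, and no minimum dwell time is imposed. The lower bounds remain valid under either restriction, but the corresponding upper bounds are open. The exact law for \(r\le3n\) is also open.
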